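# Separating Noise from Adversarial Damage in Crowdsourcing with Sealed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to infer the true labels of $m$ binary tasks from $n$ workers on an arbitrary assignment graph. Honest workers err independently at unknown rates, and an unknown number $k$ of colluding adversaries label whichever tasks they like. Labels are *sealed*: the adversaries know the truth and all past labels, but not the honest labels on the current task. Two quantities limit every algorithm. One is the Bayes error $B$ of the honest crowd. The other is the largest number $D(k)$ of tasks that depend entirely on some $k$ honest workers. We give a polynomial-time online algorithm, with no gold tasks and no trusted worker, that pays for the two separately. Suppose each task has at most $R$ honest labels and honest reliabilities lie in $[\gamma,1-\gamma]$, where $R$ and $\gamma$ are known. Then the expected number of errors is at most $33D(k)+O(R^3/\gamma^2)\,B+\tilde O(R^3\sqrt{nm}/\gamma)$. Up to the last term, the adversarial damage is optimal within a constant factor, and the cost of noise, which is exponentially small in the number of honest labels per task, is optimal within a polynomial factor. A more general bound covers all nonnegative reliabilities. We show that no algorithm can achieve that bound if labels are not sealed.

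## 1 Introduction

Labels collected from a crowd are unreliable for two different reasons: honest workers make mistakes, and malicious workers lie. Open platforms make the second problem worse, because workers choose their own tasks. A coalition that is a minority of the workers can label everything, and so form an overwhelming majority on every single task.

Each difficulty has been studied on its own. Honest mistakes are usually described by the one-coin model of Dawid and Skene [3], in which each worker is correct with her own unknown probability. Guarantees are known for random regular assignments [4] and for expanders [5], and the optimal error exponent is known for complete assignments [6]. Adversaries who choose their own tasks were analyzed on arbitrary graphs by Jagabathula, Subramanian and Venkataraman [1] (see also [2]). Assuming that honest workers *never err*, they proved that $k$ adversaries can force $D(k)/2$ errors on any rule that ignores identities. Here $D(k)$ is the largest number of tasks whose honest workers all lie in one set of size $k$. Their algorithm, based on optimal semi-matchings, makes at most $d_1+\dots+d_{2k}$ errors, where $d_1\ge d_2\ge\cdots$ are the honest workers' degrees in the semi-matching. This can exceed $D(k)$ by an unbounded factor, and the analysis does not allow honest mistakes.

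In this paper we ask what can be achieved when both difficulties are present. One might expect them to compound. A filter that removes workers who disagree lets $k$ adversaries take the $k$ best honest workers with them, and the remaining crowd may be far noisier than the original one. We show that this loss is avoidable if the labels on a task stay hidden until the task closes.

**Main results.** Assume that labels are sealed, that honest reliabilities are nonnegative, and that a bound $R$ on the number of *honest* labels per task is known. For a chosen threshold $\gamma$, compute $D(k)$ from the honest workers of reliability at least $\gamma$. We give a polynomial-time algorithm whose expected number of errors, on every graph and for every $k$, is at most
$$33\,D(k)+O(R/\gamma)\cdot N+\tilde O\big(R^3\sqrt{nm}/\gamma\big)$$
(Theorem 4). The noise term $N$ is a sum of Chernoff bounds for the optimally weighted honest vote with one worker left out. It does not depend on $k$. The algorithm knows neither $k$ nor the reliabilities, decides each task on arrival, and never receives feedback.

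When all honest reliabilities lie in $[\gamma,1-\gamma]$, the first term matches a lower bound within a constant factor, and the second within $O(R^3/\gamma^2)$ (Theorem 1 and Corollary 1). The third is a vanishing fraction of $m$ once $m/n$ exceeds a polynomial in $R$, $1/\gamma$ and $\log m$, so the graph may be sparse. Theorem 5 shows that sealing, leaving one worker out, and some additive term are all necessary for the general bound.

The algorithm has two stages. The first treats each worker's labels as noisy feedback and learns to predict them from the labels of her peers. For honest workers these predictions are nearly as accurate as the best weighted vote, however many adversaries there are (Theorem 2). The second stage filters workers by conflicts between the *predictions* (Theorem 3). A good worker who is filtered out therefore still contributes, through the predictions made for the workers who remain.

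**Additional Related Work:** Kleindessner and Awasthi [7] estimate reliabilities in the presence of a colluding minority, on dense assignments. Ma and Olshevsky [8] allow sparser worker interactions, but rely on accurate pairwise correlations and on a bound on the number of adversaries in each neighborhood. Steinhardt, Valiant and Charikar [9] tolerate a dishonest majority, using a designed assignment and some ratings by the requester. We know of no published efficient algorithm that approaches both limits above on arbitrary graphs.

Our proofs borrow several ideas. Regret guarantees for an unknown honest subset of users were developed by Christiano [11, 12], building on sleeping experts [13]. We prove the version we need using the log-determinant regularizer of [10]. The residuals in our updates follow the noise-tolerant perceptron [14, 15]. Discarding conflicting pairs is classical [16], and is used for corruption detection in [17]. Our comparison across penalty levels is an online relative of Lepski's method [18].

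## 2 Model and reputation algorithms

**Notation.** Tasks $t=1,\dots,m$ have true labels $y_t\in\{-1,1\}$. The set of workers is $W$, with $|W|=n$ and $n,m\ge2$. We write $W_t$ for the workers who label task $t$, and $\mathcal L_{it}\in\{-1,1\}$ for the label of $i\in W_t$. Tasks arrive in order, and the algorithm outputs $\hat y_t$ before seeing the next task. A task is *affected* if $\hat y_t\ne y_t$, and $M$ is the number of affected tasks. Throughout, $\Lambda=\ln(2nm)$.

**Worker model.** The workers are partitioned into honest workers $H$ and adversaries $A$, with $|A|=k$. The honest assignment graph consists of arbitrary fixed sets $H_t=W_t\cap H$ with $|H_t|\le R$, where $R$ is a positive integer. Worker $i\in H_t$ reports $\mathcal L_{it}=y_t\xi_{it}$. The signs $\xi_{it}$ are independent, and $\mathbb E\xi_{it}=\mu_i\in[0,1]$ is the *reliability* of $i$. Workers of negative reliability are counted as adversaries.

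**Definition 1.** *Labels are* sealed *if the adversaries act on task $t$ without knowing the signs $\xi_{it'}$ for $t'\ge t$. The adversaries may collude and have unlimited computing power. They know the true labels, the honest graph, the reliabilities, the algorithm, and all labels on earlier tasks. Each may label any set of tasks.*

If honest workers never err, sealing hides nothing, and these are the sophisticated adversaries of [1]. Labels are sealed everywhere below except in Theorem 5(a).

The algorithm is given only $W$, $m$, $R$ and a threshold $\gamma\in(0,1]$. Put $H_t^\gamma=\{i\in H_t:\mu_i\ge\gamma\}$ and $\lambda_i=\sqrt{1-\mu_i^2}$. Our bounds involve
$$D(x)=\max_{S\subseteq H,\ |S|\le x}\big|\{t:H_t^\gamma\subseteq S\}\big|,\qquad N=\sum_{t=1}^m\sum_{j\in H_t}\ \prod_{i\in H_t\setminus\{j\}}\lambda_i .$$
Finally, $B=\sum_t B_t$, where $B_t$ is the least probability of error in inferring a uniformly random $y_t$ from its honest labels when the reliabilities are known.

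**Denoising.** If we knew $H$ and good voting weights $w$, we could replace each honest label by the weighted vote of the other workers on that task. Instead we maintain a symmetric $2n\times2n$ matrix
$$X=\begin{pmatrix}Z&C\\C^\top&Y\end{pmatrix}$$
that stands in for $vv^\top$, where $v=(\mathbf 1_H,w)$. Each worker owns two indices of $X$. The ratio $C_{ji}/Z_{jj}$ plays the role of the weight of worker $i$ on the hypothesis that worker $j$ is honest.

Let $\delta=1/(nm)$, and let $\mathcal K_0$ be the set of matrices $X\succeq(\delta/2)I$ with diagonal entries at most $2$. Let $I_t$ be the set of indices owned by $W_t$. Define $\mathcal K_t$ as the set of $X\in\mathcal K_{t-1}$ with
$$\sum_{p,q\in I_t}|X_{pq}|\le6R^2,\qquad\sum_{j\in W_t}Z_{jj}\le2R,\qquad\sum_{i\in W_t}|C_{ji}|\le RZ_{jj}\quad(j\in W_t).\tag{1}$$
These convex constraints encode the bound $|H_t|\le R$. They limit the effect of a task on which many adversaries vote.

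Each worker also has a *reputation* $a_j$, which is a conservative estimate of her reliability. It is recomputed in slowly growing epochs.

**Algorithm 1** DENOISING

Set $\eta=\sqrt{n\Lambda/m}\,/(10R^2)$, $\kappa=1/(4R\Lambda)$, $q_r=(2R/\kappa)(1+\kappa/2)^{r-1}$ and $\rho_r=3\sqrt{R\Lambda q_r}$. Every worker starts in epoch $1$ with $a_j=0$. For each task $t$:

1. Find $X_t\in\mathcal K_t$ that maximizes $\Psi_t(X)=\ln\det X+\eta\sum_{t'<t}\phi_{t'}(X)$ to within $1/m$.
2. For each $j\in W_t$, let $a_{jt}$ be the current value of $a_j$. Using the blocks of $X_t$, put
$$u_{jt}=\frac1{Z_{jj}}\sum_{i\in W_t\setminus\{j\}}C_{ji}\mathcal L_{it},\qquad s_{jt}=\operatorname{sign}(u_{jt}),$$
with $\operatorname{sign}(0)=1$. **Output** the *opinion* $o_{jt}=s_{jt}$ if $a_{jt}\ge\gamma/2$, and $o_{jt}=0$ otherwise.
3. Put $g_{jt}=\mathcal L_{jt}-a_{jt}s_{jt}$, and define the linear function
$$\phi_t(X)=\sum_{j\in W_t}g_{jt}\Big(\sum_{i\in W_t\setminus\{j\}}C_{ji}\mathcal L_{it}-Z_{jj}u_{jt}\Big).$$
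4. For each $j\in W_t$, add $t$ to her current epoch $r$, and let $U=\sum|u_{jt'}|$ over that epoch. If $U\ge q_r$, close the epoch and set $a_j=\max\{0,(\sum u_{jt'}\mathcal L_{jt'}-\rho_r)/U\}$, summing over the same epoch.

By construction $|u_{jt}|\le R$, $a_{jt}\in[0,1]$, $|g_{jt}|\le2$ and $\phi_t(X_t)=0$. The prediction $u_{jt}$ does not use the label $\mathcal L_{jt}$.

**Penalties.** If honest opinions were always correct, we could discard any two workers who disagree, losing at most one honest worker per adversary. Honest opinions are sometimes wrong, so a worker should survive several conflicts. The right tolerance depends on $k$ and on the number of honest errors, and both are unknown. We therefore run all tolerances $2^\ell$ at once. A more tolerant level may overrule the levels below it, but only after it has been ignored once for every conflict it has recorded.

**Algorithm 2** LEVELED PENALTY

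Each level $\ell=0,\dots,\lceil\log_2m\rceil$ keeps a credit, and a penalty for each worker. All start at $0$. A worker is *active* at level $\ell$ while her penalty there is below $2^\ell$, and *retired* afterwards. For each task $t$:

1. Set $\hat y=1$.
2. For each level $\ell$ in increasing order, let $O$ be the set of nonzero opinions of its active workers in $W_t$.
   - If $O=\{-1,1\}$, there is a *dispute*. Choose one active worker with each opinion. Add $1$ to both penalties and to the credit of this level.
   - If $O=\{-\hat y\}$, there is an *objection*. If the credit is positive, subtract $1$ from it. Otherwise *override*: replace $\hat y$ by $-\hat y$.
3. **Output** $\hat y_t=\hat y$.

Retirement has no effect on Algorithm 1, which continues to use all labels.

## 3 Theoretical Results

All proofs are given in the supplementary material.

**Fundamental limits.** An *instance* consists of an honest graph, the reliabilities and $k$. Consider randomized rules that know the instance and see all labels at once, but with the workers' names shuffled uniformly at random. Let $\mathrm{OPT}$ be the least value of $\mathbb EM$ that such a rule can guarantee against all true labels and adversary strategies.

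**Theorem 1.** *If $\mu_i\ge\gamma$ for all $i\in H$, then $\mathrm{OPT}\ge\max\{D(k)/2,\ B\}$.*

The quantity $D(k)/2$ is the lower bound of [1, Theorem 3], and we only check that their indistinguishability argument survives noise. Our contribution is the upper bound.

**Denoising.** The first stage recovers both the true labels and the reliabilities, on average over the honest labels.

**Theorem 2.** *For any number of adversaries, Algorithm 1 runs in polynomial time and satisfies*
$$\mathbb E\sum_{t}\sum_{j\in H_t}\big|a_{jt}s_{jt}-\mu_jy_t\big|\le4N+210R^2\Lambda^{5/2}\sqrt{nm}.$$

This does not yet determine the output. Adversaries who agree on a false labeling also earn high reputations, and their opinions follow that labeling.

**Leveled penalty.** Call task $t$ *clean* if every worker in $H_t^\gamma$ has opinion $y_t$ and no honest worker has opinion $-y_t$. The next result is deterministic.

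**Theorem 3.** *Run Algorithm 2 on arbitrary opinions, and let $F$ be the number of tasks that are not clean. For every $\varepsilon\in(0,1]$,*
$$M\le12\Big(D\big((1+\varepsilon)k\big)+k+2F/\varepsilon\Big).$$

The algorithm never evaluates $D$, which would require solving a densest subhypergraph problem.

**The combined algorithm.** We can now state the main result.

**Theorem 4.** *Suppose that labels are sealed, $|H_t|\le R$ for all $t$, and $\mu_i\ge0$ for all $i\in H$. Run Algorithm 2 on the opinions of Algorithm 1. There is an absolute constant $c$ such that, for every honest graph, every $k$, every adversary strategy and every $\varepsilon\in(0,1]$,*
$$\mathbb EM\le12\,D\big((1+\varepsilon)k\big)+\frac{c}{\varepsilon\gamma}\Big(N+R^2\Lambda^{5/2}\sqrt{nm}\Big).$$
*In particular,*
$$\mathbb EM\le33\,D(k)+\frac{2cR}{\gamma}\Big(N+R^2\Lambda^{5/2}\sqrt{nm}\Big).$$

Honest workers of reliability below $\gamma$, including pure spammers, do not count towards $k$. Any information in their labels is still reflected in $N$.

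**Corollary 1.** *If in addition $\mu_i\in[\gamma,1-\gamma]$ for all $i\in H$, then $N\le4R^2B/\gamma$. Hence*
$$\mathbb EM\le33\,D(k)+O(R^3/\gamma^2)\,B+O\big(R^3\Lambda^{5/2}\sqrt{nm}/\gamma\big),$$
*while $\mathrm{OPT}\ge\max\{D(k)/2,B\}$.*

Here $B_t\le e^{-\gamma^2|H_t|/2}$. For fixed $\gamma$ and tasks with $\Theta(R)$ honest labels, the factor in front of $B$ therefore leaves its exponent unchanged.

**Necessity of the assumptions.** The bound of Theorem 4 cannot be freed of sealing, of the omitted worker in $N$, or of an additive term.

**Theorem 5.** *Let $\gamma=1/2$. For every $m$ there are instances with $R\le4$ and $D(k)=0$ of each of the following kinds.*

*(a) $n=5$, $k=2$ and $N=0$, but $\mathrm{OPT}\ge3m/16$ if the adversaries see the honest labels on the current task.*

*(b) $n=2$, $k=0$ and $B=0$, but $\mathrm{OPT}\ge m/8$.*

*(c) For any positive integer $p\le m$: $n=4p+2$, $k=0$ and $N=0$, but $\mathrm{OPT}\ge p/32$.*

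## 4 Application to random assignments

We illustrate the bounds on the standard sparse design. Suppose there are $h$ honest workers, all of reliability at least $\gamma$, and $k=\alpha h$ adversaries, with $\alpha<1$. The sets $H_t$ are independent uniformly random $R$-subsets of $H$. Let $\bar\lambda<1$ be the average of the $\lambda_i$. A task may now receive $\alpha h$ adversarial labels against only $R$ honest ones.

**Corollary 2.** *In this setting, with sealed labels,*
$$\frac{\mathbb EM}{m}\le66\,\alpha^R+O\Big(\frac{R^2}{\gamma}\bar\lambda^{R-1}+\frac{R^3\Lambda^{5/2}}{\gamma}\sqrt{\frac nm}\Big).$$

For fixed $\alpha$ and $\gamma$, any target error rate is thus reached with a constant $R$ and, on average, polylogarithmically many tasks per honest worker. In contrast, by [1, Theorem 4], penalty-based aggregation can be forced to err on $d_1+\dots+d_{k-1}\ge(\alpha-1/h)m$ tasks. That holds for every $R$, even when honest workers are perfect.

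## 5 Conclusions

With sealed labels, the costs of honest noise and of adversaries can be paid separately, in polynomial time and on any assignment graph. Up to a constant factor and the additive terms in Theorem 4, the adversaries do no more damage than the noiseless lower bound of [1] already allows.

Several gaps remain. The best additive term lies between order $n$ and order $\sqrt{nm}$, up to factors in $R$, $\gamma$ and $\Lambda$, and we do not determine it. The factor in front of $B$ is polynomial in $R$ rather than constant. Algorithm 1 solves a convex program for each task, and we have not evaluated it experimentally. Our results concern a new algorithm and do not settle the conjecture in [1] about the hard penalty algorithm itself.

# Supplementary Material

## A Proofs of the theorems

We begin with four lemmas. For $i\in H$ put $\theta_i=\min\{\operatorname{artanh}\mu_i,\Lambda\}$ and $w_i=\theta_i/\Lambda\in[0,1]$. Put $w_i=0$ for $i\in A$. For $j\in H_t$, define
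$$u^*_{jt}=\sum_{i\in H_t\setminus\{j\}}w_i\mathcal L_{it}\in[-R,R],\qquad e_{jt}=\mu_j-a_{jt}s_{jt}y_t .$$
A sum $\sum_{t,j}$ runs over all $t$ and all $j\in H_t$. Note that $\Lambda>2$.

**Lemma 1.** *For every realization of the labels, $\sum_{t,j}g_{jt}(u^*_{jt}-u_{jt})\le41R^2\sqrt{nm\Lambda}$.*

*Proof.* We first bound the curvature of $\Psi_t$. Write $\phi_t(X)=\operatorname{tr}((P+P')X)$ with $P,P'$ symmetric, where $P$ represents the terms in $C$ and $P'$ the terms in $Z$. The matrix $P$ is supported on $I_t\times I_t$, with entries of magnitude at most $1$. The matrix $P'$ is diagonal, with entries $-g_{jt}u_{jt}$ of magnitude at most $2R$. For $X\in\mathcal K_t$, the constraints (1) and the inequality $Z_{ij}^2\le Z_{ii}Z_{jj}$ give
$$\operatorname{tr}(XPXP)\le\Big(\sum_{p,q\in I_t}|X_{pq}|\Big)^2\le36R^4,\qquad\operatorname{tr}(XP'XP')\le4R^2\sum_{i,j\in W_t}Z_{ij}^2\le16R^4.$$
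Hence $\|X^{1/2}(P+P')X^{1/2}\|_F\le\nu$, where $\nu=10R^2$. By Cauchy–Schwarz, every symmetric $E$ satisfies
$$|\phi_t(E)|\le\nu\,\|X^{-1/2}EX^{-1/2}\|_F .$$
The second derivative of $\Psi_t$ at $X$ in direction $E$ equals $-\|X^{-1/2}EX^{-1/2}\|_F^2$. It is therefore at most $-\phi_t(E)^2/\nu^2$ throughout $\mathcal K_t$.

Let $\Phi_t=\max_{\mathcal K_t}\Psi_t$. Take any $X\in\mathcal K_t$ and put $E=X-X_t$, so that $\phi_t(E)=\phi_t(X)$. Evaluating $\Psi_t$ at the midpoint of $X$ and $X_t$ gives
$$\Phi_t\ge\tfrac12\Psi_t(X)+\tfrac12\Big(\Phi_t-\frac1m\Big)+\frac{\phi_t(X)^2}{8\nu^2}.$$
Consequently,
$$\Psi_{t+1}(X)\le\Phi_t+\frac1m+\eta\phi_t(X)-\frac{\phi_t(X)^2}{4\nu^2}\le\Phi_t+\frac1m+\eta^2\nu^2 .$$
The sets $\mathcal K_t$ are decreasing, $\Phi_1\le2n\ln2$ by Hadamard's inequality, and $m\eta^2\nu^2=n\Lambda$. Thus $\Psi_{m+1}\le2n\ln2+1+n\Lambda$ on $\mathcal K_m$.

Now let $v=(\mathbf 1_H,w)$ and $V=vv^\top+\delta I$. Since $|H_t|\le R$ and $n\delta\le1/2$, the matrix $V$ satisfies (1) for every $t$ and lies in $\mathcal K_m$. Also $\ln\det V\ge-2n\ln(nm)$. It follows that $\eta\sum_t\phi_t(V)\le3n\Lambda+1\le4n\Lambda$, that is, $\sum_t\phi_t(V)\le40R^2\sqrt{nm\Lambda}$. Finally,
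$$\phi_t(V)=\sum_{j\in H_t}g_{jt}(u^*_{jt}-u_{jt})-\delta\sum_{j\in W_t}g_{jt}u_{jt}.$$
Summed over $t$, the last term has magnitude at most $2R\le R^2\sqrt{nm\Lambda}$. ∎

**Lemma 2.** *With probability at least $1-1/(nm)$, both of the following hold.*

*(i) For every $j\in H$ and each of her epochs $r$, $\ \big|\sum_{t\in\text{epoch }r}u_{jt}(\mathcal L_{jt}-\mu_jy_t)\big|\le\rho_r$.*

*(ii) $\Xi:=\sum_{t,j}(\mathcal L_{jt}-\mu_jy_t)(u^*_{jt}-u_{jt})\ge-6R^2\sqrt{m\Lambda}$.*

*Proof.* Fix $j\in H_t$. Condition on the earlier tasks, on $W_t$, and on all labels of task $t$ except $\mathcal L_{jt}$. This determines $u_{jt}$, $u^*_{jt}$ and the epoch of $j$ that contains $t$. Because labels are sealed, $\mathcal L_{jt}$ still has mean $\mu_jy_t$. This is the only use of sealing in the upper bounds.

For (i), fix $j$ and $r$. By Hoeffding's lemma, for each real $\beta$ the process
$$\exp\Big(\beta\sum u_{jt}(\mathcal L_{jt}-\mu_jy_t)-\frac{\beta^2}2\sum u_{jt}^2\Big)$$
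is a supermartingale, where the sums run over the tasks of epoch $r$ seen so far. Always $\sum u_{jt}^2\le R(q_r+R)\le2Rq_r$. So the bound for $(j,r)$ fails with probability at most $2\exp(-\rho_r^2/(4Rq_r))\le2e^{-2\Lambda}$. There are at most $nm$ pairs $(j,r)$, so (i) fails with probability at most $1/(2nm)$.

For (ii), the contribution of task $t$ has mean zero given the earlier tasks, and magnitude at most $4R^2$. By Azuma's inequality, (ii) fails with probability at most $e^{-36\Lambda/32}\le1/(2nm)$. ∎

**Lemma 3.** *Suppose that Lemma 2(i) holds and $n\le m$. Then $0\le e_{jt}\le2$ for all $j\in H_t$, and*
$$\sum_{t,j}e_{jt}\,y_tu_{jt}\le\frac1{2\Lambda}\sum_{t,j}e_{jt}+56R^2\Lambda^{3/2}\sqrt{nm}.$$

*Proof.* Fix $j\in H$, let $m_j$ be her number of tasks, and drop the index $j$ elsewhere. For each epoch $r$, put
$$U_r=\sum_{t\in\text{epoch }r}|u_t|,\qquad Q_r=2\mu\sum_{t\in\text{epoch }r}|u_t|\,\mathbf 1[s_t\ne y_t].$$
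The sum of $\mu y_tu_t$ over epoch $r$ is $\mu U_r-Q_r$. If epoch $r$ closes, Lemma 2(i) therefore shows that the reputation $a$ used in epoch $r+1$ satisfies
$$\mu-\frac{Q_r+2\rho_r}{U_r}\le a\le\mu.\tag{2}$$
In particular $0\le a_t\le\mu$ for all $t$, which gives $0\le e_t\le2$.

Next, $e_ty_tu_t=(\mu-a_t)|u_t|-2\mu|u_t|\mathbf 1[s_t\ne y_t]$, so
$$\sum_te_ty_tu_t=\sum_t(\mu-a_t)|u_t|-\sum_rQ_r .$$
The first epoch contributes at most $q_1+R\le3R/\kappa$ to the first sum on the right. If epoch $r$ closes, then
$$U_{r+1}\le q_{r+1}+R\le(1+\kappa)q_r\le(1+\kappa)U_r .$$
By (2), epoch $r+1$ then contributes at most $(1+\kappa)(Q_r+2\rho_r)$. Hence
$$\sum_te_ty_tu_t\le\frac{3R}\kappa+\kappa\sum_rQ_r+4\sum_{r\text{ closed}}\rho_r.\tag{3}$$

The first term of (3) is $12R^2\Lambda$. Since $e_t\ge\mu$ whenever $s_t\ne y_t$, the second is at most $2\kappa R\sum_te_t=\sum_te_t/(2\Lambda)$.

For the third, suppose $J\ge1$ epochs close. Then $\sum_{r\le J}q_r\le Rm_j$. In particular $q_J\le Rm$, so $(1+\kappa/2)^J\le m$ and $J\le3\Lambda/\kappa=12R\Lambda^2$. By Cauchy–Schwarz,
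$$\sum_{r\le J}\rho_r\le3\sqrt{R\Lambda}\sqrt{JRm_j}\le11(R\Lambda)^{3/2}\sqrt{m_j}.$$
Now sum (3) over $j\in H$, using $\sum_j\sqrt{m_j}\le\sqrt{nRm}$ and $n\le\sqrt{nm}$. ∎

**Lemma 4.** *$D\big((1+\frac1{2R})k\big)\le e\,D(k)$.*

*Proof.* If $k<2R$, the argument on the left is less than $k+1$, and there is nothing to prove. Otherwise let $S$ attain the maximum on the left. We may assume $|S|>k$. A uniformly random $k$-subset of $S$ contains a given subset of size at most $R$ with probability at least
$$\Big(\frac{k-R}{|S|-R}\Big)^R\ge\Big(1+\frac1R\Big)^{-R}\ge\frac1e .$$
Apply this to each $H_t^\gamma\subseteq S$ and take expectations. ∎

### A.1 Proof of Theorem 1

Let $y$ be uniformly random. If the adversaries label nothing, the tasks are independent, and even a rule that knows the workers' names makes at least $B$ errors in expectation.

For the other bound, let $S$ attain $D(k)$ and let $T^*=\{t:H_t\subseteq S\}$. Obtain $y'$ from $y$ by reversing the labels on $T^*$. Give each $i\in S$ a distinct adversarial twin. The twin labels the tasks of $i$ with reliability $\mu_i$ and fresh noise, as if the truth were $y'$. The other adversaries label nothing. This strategy respects sealing.

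Workers in $H\setminus S$ label only tasks on which $y$ and $y'$ agree. Exchanging the name of each $i\in S$ with that of her twin therefore shows that $(\mathcal L,y,y')$ and $(\mathcal L,y',y)$ have the same law. So the output of any rule has the same expected Hamming distance from $y$ as from $y'$. The two distances sum to at least $|T^*|=D(k)$. ∎

### A.2 Proof of Theorem 2

**Running time.** The convex set $\mathcal K_t$ has bounded entries and a polynomial-time separation oracle. It contains the Frobenius ball of radius $\delta/(4n)$ about $\delta I$. Since $X\succeq(\delta/2)I$ on $\mathcal K_t$, the concave function $\Psi_t$ has a polynomially bounded gradient there. Under these conditions the ellipsoid method finds a feasible point within $1/m$ of the optimum in polynomial time [19]. The other steps take polynomially many arithmetic operations.

**Error.** The sum in the theorem is $\mathcal E=\sum_{t,j}|e_{jt}|$, and it never exceeds $2Rm$. If $n>m$ this proves the claim, so assume $n\le m$.

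Work on the event of Lemma 2, where $\mathcal E=\sum_{t,j}e_{jt}$. Since $g_{jt}=(\mathcal L_{jt}-\mu_jy_t)+y_te_{jt}$, Lemma 1 reads
$$\Xi+\sum_{t,j}e_{jt}y_tu^*_{jt}-\sum_{t,j}e_{jt}y_tu_{jt}\le41R^2\sqrt{nm\Lambda}.$$
By Lemma 2(ii) and Lemma 3,
$$\sum_{t,j}e_{jt}\,\Lambda y_tu^*_{jt}\le\frac{\mathcal E}2+103R^2\Lambda^{5/2}\sqrt{nm}.$$
For every real $x$ we have $x\ge1-\exp(-x)$. As $0\le e_{jt}\le2$, this gives $e_{jt}x\ge e_{jt}-2\exp(-x)$. Taking $x=\Lambda y_tu^*_{jt}$, we obtain
$$\mathcal E\le4\sum_{t,j}\exp\Big(-\sum_{i\in H_t\setminus\{j\}}\theta_i\xi_{it}\Big)+206R^2\Lambda^{5/2}\sqrt{nm}.\tag{4}$$

Now $\mathbb E\exp(-\theta_i\xi_{it})=\cosh\theta_i-\mu_i\sinh\theta_i$. This equals $\lambda_i\le1$ if $\theta_i=\operatorname{artanh}\mu_i$. Otherwise $\mu_i>\tanh\Lambda$, and it is at most $1/\cosh\Lambda\le1/(nm)$. By independence, the sum in (4) has expectation at most $N+R/n$.

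The complement of the event of Lemma 2 contributes at most $2R/n$ to $\mathbb E\mathcal E$. Altogether $\mathbb E\mathcal E\le4N+206R^2\Lambda^{5/2}\sqrt{nm}+6R/n$, which proves the theorem. ∎

### A.3 Proof of Theorem 3

Let $M_\ell$ be the number of tasks on which $\hat y$ is wrong after level $\ell$ has acted.

**A single level.** A dispute on a clean task penalizes at least one adversary, and each adversary is penalized at most $2^\ell$ times at level $\ell$. So level $\ell$ has at most $k2^\ell$ disputes on clean tasks, and at most $k2^\ell+F$ in all. Honest workers receive at most $k2^\ell+2F$ penalties there. Hence at most $k+2F/2^\ell$ honest workers ever retire at level $\ell$.

Call $t$ *safe at level $\ell$* if it is clean and some worker of $H_t^\gamma$ is active at that level when $t$ arrives. On a safe task $y_t\in O$, so the level never objects to a correct answer. It leaves a wrong answer in place only if it has a dispute or spends a credit. Each credit comes from a dispute, so
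$$M_\ell\le\#\{\text{tasks not safe at level }\ell\}+2(k2^\ell+F).\tag{5}$$

If $k=0$, apply (5) to the top level, where every worker is active on every task. This gives $M\le D(0)+3F$, as required. Assume from now on that $k\ge1$.

**Choice of level.** Put $\Delta=D((1+\varepsilon)k)+k+2F/\varepsilon$, and choose the integer $\ell_0\ge0$ with $\Delta\le k2^{\ell_0}<2\Delta$. If $\ell_0$ exceeds the top level, then $\Delta>m$ and we are done.

At each level $\ell\ge\ell_0$ we have $2F/2^\ell\le\varepsilon k$, so at most $(1+\varepsilon)k$ honest workers retire. At most $D((1+\varepsilon)k)+F\le\Delta$ tasks are therefore unsafe at that level. By (5),
$$M_{\ell_0}\le D((1+\varepsilon)k)+3F+4\Delta\le6\Delta .$$
A level spoils a correct answer only on an unsafe task. By induction,
$$M_{\ell_0+i}\le(6+i)\Delta.\tag{6}$$
This finishes the proof if the top level is at most $\ell_0+5$.

**Higher levels.** Consider level $\ell_0+i$ with $i\ge6$. It objects only when the incoming answer is wrong or the task is unsafe. By (6), it makes at most $(6+i)\Delta$ objections in total.

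When it overrides, its credit is zero, so it has had no more disputes than objections. Let $S_i$ be the set of honest workers retired at this level at the time of its last override, with $S_i=\emptyset$ if it never overrides. Each dispute gives out two penalties, so
$$|S_i|\le\frac{2(6+i)\Delta}{2^{\ell_0+i}}\le(6+i)2^{1-i}k .$$
Since $\sum_{i\ge6}(6+i)2^{1-i}=13/16$, the union $S=\bigcup_{i\ge6}S_i$ has at most $k$ members.

If any of these levels spoils a correct answer on a clean task $t$, then $H_t^\gamma\subseteq S$. Therefore
$$M\le M_{\ell_0+5}+D(k)+F\le12\Delta.\qquad∎$$

### A.4 Proof of Theorem 4

We may assume $n\le m$, since otherwise $M\le\sqrt{nm}$. Suppose task $t$ is not clean. If an honest $j$ has $o_{jt}=-y_t$, then $|e_{jt}|=\mu_j+a_{jt}\ge\gamma/2$. Otherwise some $j\in H_t^\gamma$ has $o_{jt}=0$, and $|e_{jt}|\ge\mu_j-a_{jt}\ge\gamma/2$. Hence $F\le2\mathcal E/\gamma$. Theorems 2 and 3 give
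$$\mathbb EM\le12D((1+\varepsilon)k)+12k+\frac{48}{\varepsilon\gamma}\Big(4N+210R^2\Lambda^{5/2}\sqrt{nm}\Big).$$
Since $k\le\sqrt{nm}$, the first bound follows. For the second, take $\varepsilon=1/(2R)$ and use Lemma 4 and $12e<33$. ∎

### A.5 Proof of Theorem 5

In each part, $y$ is uniformly random.

(a) Three honest workers, of reliabilities $1$, $1$ and $1/2$, label every task. Then $D(2)=N=0$. Let $z_t$ be the label of the third worker. Both adversaries report $y'_t=z_t\xi'_t$, where the $\xi'_t$ are fresh independent signs of mean $1/2$. Given $z$, the vectors $y$ and $y'$ are independent and identically distributed, and each is reported by two workers. So $(\mathcal L,y,y')$ and $(\mathcal L,y',y)$ have the same law. Since $\Pr(y_t\ne y'_t)=3/8$, the argument of A.1 gives $\mathbb EM\ge3m/16$.

(b) Two workers, of reliabilities $1$ and $1/2$, label every task, so $B=0$. Their label vectors $y$ and $y'$ are exchangeable, and $\Pr(y_t\ne y'_t)=1/4$. The same argument gives $\mathbb EM\ge m/8$.

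(c) Give each of $p$ tasks four workers of its own, with reliabilities $1,1,1/2,1/2$. Give the remaining tasks to two further perfect workers. Then $N=0$. Each of the $p$ tasks is tied with probability $1/16$. On a tied task, both answers are equally likely given the shuffled labels. So $\mathbb EM\ge p/32$. ∎

### A.6 Proofs of the corollaries

**Corollary 1.** Fix a task with $r=|H_t|\ge1$. Put $\vartheta_i=\operatorname{artanh}\mu_i$, $\ \sigma(\xi)=\sum_{i\in H_t}\vartheta_i\xi_i$ and $\Pi=\prod_{i\in H_t}\lambda_i$. Maxima and minima below are over $H_t$. The noise vector $\xi$ has probability $2^{-r}\Pi e^{\sigma(\xi)}$. Hence
$$B_t=\tfrac12\,\Pi\;\mathbb E_0\,e^{-|\sigma(\xi)|},$$
where the subscript $0$ refers to uniformly random signs.

Reverse the signs of $\xi$ one at a time. The sum moves from $\sigma(\xi)$ to $-\sigma(\xi)$ in steps of at most $2\vartheta_{\max}$. So one of the first $r$ vectors on this path has $|\sigma|\le\vartheta_{\max}$. Each of them is uniformly distributed, so $\Pr_0(|\sigma|\le\vartheta_{\max})\ge1/r$.

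Since $e^{-\vartheta_i}=\lambda_i/(1+\mu_i)\ge\lambda_i/2$, we get $B_t\ge\Pi\lambda_{\min}/(4r)$. The contribution of the task to $N$ is therefore at most
$$r\Pi/\lambda_{\min}\le4r^2B_t/\lambda_{\min}^2 .$$
As $\lambda_i^2\ge1-\mu_i\ge\gamma$, this gives $N\le4R^2B/\gamma$. Theorems 1 and 4 complete the proof. ∎

**Corollary 2.** Again assume $n\le m$. Apply Theorem 4 to each realization of the graph and take expectations.

For a fixed $S$ with $|S|\le k$, the number of tasks with $H_t\subseteq S$ is binomial, with success probability at most $\alpha^R$. By Jensen's inequality and a sum over $S$,
$$\exp(\mathbb ED(k))\le2^h\exp\big((e-1)m\alpha^R\big).$$
So $\mathbb ED(k)\le2m\alpha^R+n$.

By Maclaurin's inequality, the average of $\prod_{i\in S}\lambda_i$ over the $(R-1)$-subsets $S$ of $H$ is at most $\bar\lambda^{R-1}$. Thus $\mathbb EN\le mR\bar\lambda^{R-1}$. Substituting both bounds into Theorem 4, and using $n\le\sqrt{nm}$, proves the corollary. ∎
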